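\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\Jt}{\tilde J}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\inn}{inn}
\DeclareMathOperator{\cl}{cl}
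\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\mmse}{mmse}

\title{Feature learning in wide deep networks after $T$ gradient steps:\\
a distribution-free equivalence with first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which features a wide fully connected network learns in a fixed number $T$ of full-batch steps of gradient descent or Adam, without a statistical model for the data. The network has at least two hidden layers, a smooth bounded activation with positive derivative, the maximal update scaling and a small first-layer initialization. It is trained on the cross-entropy with one unused output class, on centered inputs of bounded covariance. We prove that the bounded linear readouts of its last hidden layer are, up to any prescribed error, the outputs of $T$-step first-order methods with bounded Lipschitz non-linearities. Gradient descent gives the methods whose weights are linear in the gradients. Adam gives those that apply an odd non-linearity to each coordinate. Ridge regression on held-out samples therefore does as well as the best method of a given complexity, chosen in hindsight. The width and the number of held-out samples required do not depend on the dimension or on the training set, although we do not bound them explicitly. The equivalence fails with one hidden layer. For Gaussian single-index data with a symmetric prior, it gives the exact asymptotic test error at vanishing regularization: Adam follows the state evolution of Bayes-optimal approximate message passing, one iteration per step, without knowing the prior or the link.
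\end{abstract}

\section{Introduction}

Neural networks improve on kernel methods by adapting their hidden layers to the data. Exact descriptions of this adaptation mostly concern two-layer networks, Gaussian inputs and very few gradient steps. After one large step the first-layer weights are a bulk plus a rank-one spike \cite{ba}. Cui et al.\ \cite{cui} computed the test error of the associated spiked random features model with the replica method, and a rigorous treatment followed in \cite{dandirmt}. It was also observed in \cite{cui} that the \emph{variability} of the initial readout limits what can be learned. If the readout takes $|V|$ distinct values, the network fits the target along the spike within a space of dimension $2|V|$. General readouts and several steps were left open.

This observation raises the question of what a network learns when variability is not a constraint. There is a natural ceiling. A gradient step multiplies once by the data matrix and once by its transpose, so a network of bounded width trained for $T$ steps is a $T$-step \emph{first-order method} in the sense of \cite{cmw}. This class also contains algorithms designed with full knowledge of the data distribution, such as approximate message passing (AMP). We show that depth supplies unlimited variability, and that the ceiling is then attained: one training run carries out all first-order methods of a given complexity at once.

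Our results hold for wide networks in the maximal update scaling, with a $\tanh$-like activation, a small first-layer initialization, one unused output class and a fixed number of full-batch steps, after which the readout is refitted (Section~\ref{sec:setting}). The \textbf{main contributions} are as follows.
\begin{itemize}
\item \textbf{Equivalence with first-order methods --} On every centered data set of bounded covariance, the bounded readouts of a network with at least two hidden layers approximate the outputs of $T$-step first-order methods, and conversely (Theorem~\ref{thm:equiv}). This holds for all positive step sizes, at a width that depends neither on the data nor on their dimension. The optimizer decides which methods are obtained.
\item \textbf{Test error --} A ridge readout fitted on a dimension-free number of held-out samples matches the best such method of any given complexity (Theorem~\ref{thm:risk}). For Gaussian single-index data with a symmetric prior, the error at vanishing regularization is given at every $T$ by a scalar recursion, which for Adam is the state evolution of Bayes-optimal AMP (Theorem~\ref{thm:se}).
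\item \textbf{Optimizer and depth --} For sufficiently sparse targets and fewer samples than dimensions, one step of Adam beats any fixed number of steps of gradient descent. With one hidden layer the equivalence already fails for two gradient steps, whatever the width and the initial readout (Proposition~\ref{prop:shallow}).
\end{itemize}

\section{Setting, Motivation and Related Work}
\label{sec:setting}

\paragraph{Setting ---}
Inner products are normalized: $\ip uv=\frac1m\sum_iu_iv_i$ on $\R^m$, and $\|\cdot\|$ is the root mean square of the entries of a vector or matrix. For functions, both symbols refer to $L^2$.

\begin{definition}[Problem]
A \emph{$B$-bounded problem} consists of training data $(x_\mu,y_\mu)_{\mu\le n}$ in $\R^d\times\{1,\dots,C\}$ and a test law $Q$ for a pair $(x,y_\star)\in\R^d\times[-1,1]$, such that
\[
\sum_\mu x_\mu=0,\qquad \frac1n\sum_\mu x_\mu x_\mu^\top\preceq B^2I_d,\qquad \E_Q[xx^\top]\preceq B^2I_d .
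\]
\end{definition}

The integers $n$ and $d$ are arbitrary, and no relation between the training data and $Q$ is assumed. Define
\[
Aw=\big(x_\mu^\top w/\sqrt d\big)_{\mu\le n},\qquad A^*v=\frac{\sqrt d}n\sum_\mu v_\mu x_\mu,\qquad (A'w)(x)=x^\top w/\sqrt d .
\]
These three operators have norm at most $B$, and $A^*\one=0$.

The network has $L$ hidden layers of width $p$ and $C+1$ logits:
\begin{equation}
\label{eq:forward}
h^1=\frac{Wx}{\sqrt d}+b^1,\qquad \varphi^\ell=\sigma(h^\ell),\qquad h^{\ell+1}=M^{\ell+1}\varphi^\ell+b^{\ell+1},\qquad f_c=\ip{a_c}{\varphi^L}\quad(0\le c\le C).
\end{equation}
The class $0$ never occurs in the data. Let $\pi=\mathrm{softmax}(f)$ and $r_c=\one\{y=c\}-\pi_c$. The back-propagated signals of the cross-entropy are
\begin{equation}
\label{eq:backward}
\delta^L=\sigma'(h^L)\odot\sum_cr_ca_c,\qquad \delta^\ell=\sigma'(h^\ell)\odot(M^{\ell+1})^\top\delta^{\ell+1}.
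\end{equation}
The negative gradients of the training loss, rescaled to have entries of order one, are
\[
G[W]=A^*\delta^1,\qquad G[b^\ell]=\hat\E\,\delta^\ell,\qquad G[pM^\ell]=\hat\E\,\delta^\ell(\varphi^{\ell-1})^\top,\qquad G[a_c]=\hat\E\,r_c\varphi^L .
\]
Here $\hat\E$ is the training average and $A^*$ acts on the sample index, neuron by neuron. Each parameter $\vartheta\in\{W,b^\ell,pM^\ell,a_c\}$ is updated entrywise by
\begin{equation}
\label{eq:update}
\vartheta_{t+1}=\vartheta_t+\eta_t^\vartheta\,\psi_t\big(G_0[\vartheta],\dots,G_t[\vartheta]\big),\qquad 0\le t<T .
\end{equation}
For gradient descent (GD), $\psi_t(g_0,\dots,g_t)=g_t$. For Adam \cite{adam},
\[
\psi_t(g_0,\dots,g_t)=\frac{\sum_\tau\kappa^{(1)}_{t\tau}g_\tau}{\varsigma+\big(\sum_\tau\kappa^{(2)}_{t\tau}g_\tau^2\big)^{1/2}},\qquad \kappa^{(j)}_{t\tau}=\frac{(1-\beta_j)\beta_j^{t-\tau}}{1-\beta_j^{t+1}},
\]
with $\beta_1,\beta_2\in(0,1)$ and $\varsigma>0$. This function is odd, bounded and Lipschitz. The scalings above are those of the maximal update parametrization \cite{tp4,tp4b}.

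\begin{assumption}
\label{ass}
The depth is $L\ge2$. The activation is bounded, and $\sigma'$ is positive and Lipschitz (for example $\tanh$ or $\mathrm{erf}$). The step sizes are non-negative, and those of $W$ and $b^1$ are positive. Initially the biases are zero, the entries of $M_0^\ell$ are $\cN(0,1/p)$ and those of $a_{c,0}$ are $\cN(0,1)$, all independent. The matrix $W_0$ is deterministic and will be assumed small.
\end{assumption}

Both full training and training of the first layer alone are covered. As in \cite{ba,cui}, a readout is then fitted by ridge regression on $n_1$ fresh samples from $Q$:
\[
\hat a_\lambda=\operatorname*{argmin}_{a\in\R^p}\ \frac1{n_1}\sum_{\nu\le n_1}\big(y_\star^\nu-\ip a{\varphi_T^L(x^\nu)}\big)^2+\lambda\|a\|^2,
\qquad \epsilon_g=\E_Q\big(y_\star-\ip{\hat a_\lambda}{\varphi_T^L(x)}\big)^2 .
\]
Throughout, $T\ge1$, $L$, $C$, $B$, $\sigma$, the optimizer and its hyperparameters are fixed, and constants may depend on them.

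\paragraph{Motivation ---}
Sharp results on feature learning are usually obtained by solving the training dynamics for a particular data model. The answer depends on the activation, the step sizes and the initialization, and becomes more involved with each step. We characterize instead the span of the learned features. For a deep network this span turns out to have a simple description, which makes sense for any data set and does not involve the hyperparameters.

\paragraph{Further related works --}
\textbf{Gaussian multi-index models.} The directions found by a few steps in two-layer networks are described in \cite{giant,moniri}, and the gain from reusing data in \cite{reuse}. Sample complexities of nearly optimal order are proved in \cite{zhang}. At the level of constants the benchmark is Bayes-optimal AMP \cite{barbier,troiani}, which is optimal among first-order methods for random designs \cite{cmw,mw}. Montanari and Wang \cite{montanariwang} compare two-layer networks with the algorithmic threshold and exhibit a gap, in a regime governed by the Hessian that we do not treat.

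\noindent\textbf{Universality of gradient training.} Gradient methods can emulate general learning algorithms when the architecture and the initialization are built for that purpose \cite{abbesandon,akmss}. Our class of algorithms is smaller, but the network is an ordinary multilayer perceptron whose random initialization does not depend on the algorithm.

\noindent\textbf{Infinite-width limits.} We use Gaussian conditioning \cite{bolthausen,bayati} in the form given by tensor programs \cite{tp3,tp4b}. The closest antecedent of our proof is \cite{chen}, where the features of a fixed finite data set are shown to remain linearly independent during training. We borrow from it the idea of propagating non-degeneracy along a filtration of forward and backward passes. We need a stronger property, full support in an infinite-dimensional space, and we must identify that space. The back-propagated signal is also viewed as a sample-dependent readout in \cite{lofi}. Our limits of data sets follow the action convergence of \cite{backhausz}.

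\section{Main Technical Results}

\subsection{First-order methods}

The following definition specializes that of \cite{cmw} to bounded non-linearities and no side information, and adds a prediction step.

\begin{definition}[First-order method]
A \emph{$T$-step method of complexity $K\in\mathbb N$} computes $v_t\in\R^{n\times K}$ and $u_{t+1}\in\R^{d\times K}$, for $0\le t<T$, and outputs a predictor $\hat y$:
\begin{equation}
\label{eq:fom}
v_t=F_t(y,Au_1,\dots,Au_t),\qquad u_{t+1}=D_t(A^*v_0,\dots,A^*v_t),\qquad \hat y=H(A'u_1,\dots,A'u_T).
\end{equation}
The functions act row by row. The functions $F_t(c,\cdot)$ and $H$ are $K$-Lipschitz and bounded by $K$. The method is \emph{linear} if $u_{t+1}=A^*v_t$ for all $t$. It is \emph{odd} if every $D_t$ is odd, $K$-Lipschitz and bounded by $K$.
\end{definition}

We write $\FO_{T,K}$ for the linear methods when the network is trained by GD, and for the odd methods when it is trained by Adam. These classes increase with $K$.

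Linear combinations of past gradients can be absorbed into $F_t$ and $H$. Linear methods thus include gradient descent from zero, with or without momentum, on any generalized linear model whose loss has a bounded Lipschitz derivative. Odd methods include proximal gradient descent on such models with an $\ell_1$ penalty and a symmetric box constraint. They also include AMP from zero with bounded Lipschitz denoisers that are odd on the weight side.

\subsection{Equivalence between deep features and first-order methods}

\begin{theorem}[Equivalence]
\label{thm:equiv}
Let Assumption~\ref{ass} hold and let $\eps>0$.
\begin{enumerate}
\item[(i)] For every $K$ there are $R$ and $N$ with the following property. For every $B$-bounded problem, every $p\ge N$ and every $W_0$ with $\|W_0\|\le1/N$, with probability at least $1-\eps$ over the initialization, the output $\hat y$ of each method in $\FO_{T,K}$ satisfies
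\begin{equation}
\label{eq:close}
\big\|\hat y-\ip a{\varphi_T^L}\big\|_{L^2(Q)}\le\eps
\end{equation}
for some $a\in\R^p$ with $\|a\|\le R$.
\item[(ii)] For every $R$ there are $K$ and $N$ such that, under the same conditions and with the same probability, each $a$ with $\|a\|\le R$ satisfies \eqref{eq:close} for some method in $\FO_{T,K}$.
\end{enumerate}
The constants do not depend on $n$, $d$, the training data or $Q$.
\end{theorem}

The number of steps is the same on both sides. Part (ii) is not automatic, because $K$ does not grow with $p$. In particular the theorem covers the proportional regime $p\asymp d\asymp n$.

\subsection{Tight characterization of the test error}

Let $\Opt_{T,K}=\inf\E_Q(y_\star-\hat y)^2$, the infimum being over $\FO_{T,K}$. The method in this infimum may be chosen with knowledge of both the training data and $Q$.

\begin{theorem}[Test error on arbitrary data]
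\label{thm:risk}
Let Assumption~\ref{ass} hold. For all $K$ and $\eps>0$ there is $\lambda_0>0$, and for each $\lambda\in(0,\lambda_0]$ there are $K'$ and $N$, such that the following holds. For every $B$-bounded problem, if $p,n_1\ge N$ and $\|W_0\|\le1/N$, then with probability at least $1-\eps$,
\[
\Opt_{T,K'}-\eps\ \le\ \epsilon_g\ \le\ \Opt_{T,K}+\eps .
\]
\end{theorem}

The two bounds can be evaluated on the single-index model. Let $\theta\in\R^d$ have i.i.d.\ entries from a symmetric law $\nu$ of unit variance. For a raw input $\tilde x\sim\cN(0,I_d)$, set
\[
z=\theta^\top\tilde x/\sqrt d,\qquad y=\iota(z,\omega)\in\{1,\dots,C\},\qquad y_\star=\sigma_\star(z)\in[-1,1].
\]
Here $\iota$ and $\sigma_\star$ are measurable, and $\omega\sim\cN(0,1)$ is independent noise. For instance, $y$ may be a quantization of $y_\star$. The training samples are i.i.d.\ given $\theta$, and their mean input is subtracted from all training and test inputs.

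For $q\in[0,1)$, write $z=\sqrt q\,\xi+\sqrt{1-q}\,\zeta$ with $\xi,\zeta$ independent standard Gaussians, and define
\[
\cE(q)=\E\big(\sigma_\star(z)-\E[\sigma_\star(z)\mid\xi]\big)^2,\qquad s(q)=\frac\alpha{1-q}\,\E\big[\E[\zeta\mid y,\xi]^2\big].
\]
Let $\mmse_\nu(s)$ be the least mean squared error in estimating $\theta_1\sim\nu$ from $\sqrt s\,\theta_1+\cN(0,1)$.

\begin{theorem}[Test error asymptotics]
\label{thm:se}
Let Assumption~\ref{ass} hold for this single-index model. Let $d,p,n_1\to\infty$ at any relative rates, with $n/d\to\alpha\in(0,\infty)$ and $\|W_0\|\to0$. Set $q_0=0$ and
\begin{equation}
\label{eq:se}
q_{t+1}=1-\mmse_\nu\big(s(q_t)\big)\quad\text{for Adam},\qquad q_{t+1}=\frac{s(q_t)}{1+s(q_t)}\quad\text{for GD}.
\end{equation}
Then, for every $\eps>0$,
\[
\lim_{\lambda\downarrow0}\ \limsup_{d\to\infty}\ \mathbb P\big(|\epsilon_g-\cE(q_T)|>\eps\big)=0 .
\]
\end{theorem}

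Theorems~\ref{thm:equiv} and~\ref{thm:risk} are proved in Appendices~\ref{app:limit}--\ref{app:main}, and Theorem~\ref{thm:se} in Appendix~\ref{app:se}.

\section{Discussion of Main Results}

\subsection{Adam vs gradient descent}

The first recursion in \eqref{eq:se} is the state evolution of Bayes-optimal AMP for the prior $\nu$ and the channel $\iota$ \cite{barbier}. That algorithm is built from $\nu$ and $\iota$, whereas the network is told neither. The second recursion is the same one with $\nu$ replaced by a Gaussian. Neither depends on the depth, the activation or the step sizes.

Take two classes given by the sign of $z$, and $y_\star=\operatorname{sign}(z)$. Then $\cE(q)=1-\frac2\pi\arcsin q$ and $s(0)=2\alpha/\pi$. For GD, $q_1$ equals the squared spike--target alignment $\gamma^2$ of \cite{cui}. Suppose that $\alpha<1$. Since $s(q)\le\alpha/(1-q)$, induction gives $q_T\le\alpha$ for every $T$. This is an instance of the known limitation of rotation-invariant learners \cite{ng}.

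Now let $\nu$ put mass $1-\rho$ at $0$ and mass $\rho/2$ at each of $\pm\rho^{-1/2}$. Rounding to the nearest atom shows that $\mmse_\nu(s)\le(8/\rho)e^{-s/(8\rho)}$. Hence the limiting error after \emph{one} step of Adam tends to zero as $\rho\to0$. The limiting error of GD stays above $1-\frac2\pi\arcsin\alpha$ for all $T$.

\subsection{Depth as a source of variability}

In a two-layer network, the update of a neuron is determined by its current weights and by the few numbers in its readout. In a deep network those numbers are replaced by $(M^2)^\top\delta^2$, which is a function of the sample. At infinite width we show that, given the past of the neuron, this function is Gaussian and has full support among the functions of the label and of all projections learned so far. Whatever vector $v_t$ a first-order method would multiply by $A^*$, a positive fraction of the neurons receive nearly that vector. No choice of initial readout has the same effect.

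\begin{proposition}[One hidden layer is not enough]
\label{prop:shallow}
Take $L=1$, $\sigma=\tanh$, $W_0=0$ and two steps of GD. There are a problem, an integer $K$ and $\eps_0>0$ with the following property. For every width, all step sizes, and all initial biases and readouts, some linear two-step method of complexity $K$ has its output at distance at least $\eps_0$ in $L^2(Q)$ from the span of the features.
\end{proposition}

The proof is in Appendix~\ref{app:shallow}. It does not exclude that a two-layer network catches up with more steps.

\subsection{What the results do not say}

The constants come from a compactness argument. We have no explicit bound on them, and they may be very large. The theorems concern a refitted readout, and not the logits used in training. They do not cover a first-layer initialization of order one, as used in \cite{cui}, whose bulk enters the test error. Finally, $T$ is fixed. If the labels depend on $z$ only through $|z|$, then $s(0)=0$, and neither the network nor any first-order method in our classes learns in a bounded number of steps.

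\section*{Conclusion}

For wide networks with at least two hidden layers, trained as in Section~\ref{sec:setting}, we identified the features learned in $T$ steps with the outputs of $T$-step first-order methods, uniformly over centered data of bounded covariance. In this regime, finding the test error of a deep network reduces to finding that of the best first-order method. Explicit bounds on the width, initializations of order one, and a number of steps that grows with the dimension remain open.

\appendix

\section{The Limiting Network}
\label{app:limit}

We prove Theorem~\ref{thm:equiv} by showing that no sequence of counterexamples exists. This appendix extracts a limit from any sequence of problems and networks. Appendices~\ref{app:fom} and~\ref{app:net} show that, in any such limit, first-order methods and the network span the same space. We write $\gen(\cdot)$ for the completed $\sigma$-field generated by a family of variables, and $[\,\cdot\,]_j$ for clipping to $[-j,j]$.

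\subsection{Gaussian matrices}

Call a linear isometry $J:L^2(\Omega)\to L^2(\Omega')$ \emph{Gaussian} if its range consists of centered, jointly Gaussian variables. Let $E\subset L^2(\Omega)$ be a closed subspace. Suppose that $Y\in L^2(\Omega')$ is a function of $JE$ and of a family of variables independent of the range of $J$. Then
\begin{equation}
\label{eq:adjoint}
J^*Y\in E,
\end{equation}
because $Je$ is centered and independent of $Y$ whenever $e\perp E$.

Consider finitely many index sets whose sizes tend to infinity. Take finitely many initial vectors with i.i.d.\ entries of finite variance. Take also finitely many matrices $M:\R^I\to\R^{I'}$, with $I\ne I'$, i.i.d.\ $\cN(0,1/|I|)$ entries and $|I'|/|I|\to\varrho\in(0,\infty)$. All these objects are independent. A \emph{program vector} is obtained from the initial and constant vectors by finitely many entrywise Lipschitz functions and multiplications by the matrices or their adjoints. Adjoints refer to the normalized inner products.

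To each index set attach a probability space carrying one copy of each of its initial variables and, independently, one i.i.d.\ standard Gaussian sequence for each matrix incident to it. The $L^2$ spaces are separable. Mapping orthonormal bases to these sequences gives, for each $M$, Gaussian isometries $J:L^2(\Omega_I)\to L^2(\Omega_{I'})$ and $\Jt:L^2(\Omega_{I'})\to L^2(\Omega_I)$. Set
\[
\bar M=J+\varrho^{-1/2}\Jt^* .
\]
The \emph{limit} $\bar u$ of a program vector $u$ is obtained by the same operations, with $\bar M$ in place of $M$. The next lemma is the master theorem of \cite{tp3} in the operator form of \cite{tp4b}. We recall its proof.

\begin{lemma}
\label{lem:gauss}
The joint empirical law of finitely many program vectors on one index set converges to the law of their limits, in Wasserstein-$2$ distance and in probability.
\end{lemma}

\begin{proof}
We use induction on the number of operations. Lipschitz functions preserve the claim. For a matrix $M$, let $U$ and $V$ list the vectors to which $M$ and $M^*$ have been applied so far. We may assume that the limits in each list are linearly independent. Indeed, if $\bar u\in\operatorname{span}\bar U$, we can replace $Mu$ by the corresponding combination of $MU$. This changes all later vectors by $o_{\mathbb P}(1)$, since the matrices have operator norm $O_{\mathbb P}(1)$.

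Inductively, every limit variable is a function of the initial variables and of the variables $J\bar U$ and $\Jt\bar V$ of the various matrices. By \eqref{eq:adjoint}, $J^*$ maps the limit variables on $I'$ into $\operatorname{span}\bar U$, and $\Jt^*$ maps those on $I$ into $\operatorname{span}\bar V$.

Consider a new product $Mu$. Subtracting from $u$ its projection on $U$, whose coefficients converge, we may take $u\perp U$ and $\bar u\perp\bar U$. Given all earlier vectors, $M$ is a Gaussian matrix conditioned on $MU$ and $M^*V$. Thus $Mu$ has the conditional law of $P_VMu+\|u\|P_V^\perp\zeta$, where $\zeta$ is a fresh standard Gaussian vector. For $v\in V$,
\[
\ip v{Mu}=\ip{M^*v}u\longrightarrow\ip{J^*\bar v+\varrho^{-1/2}\Jt\bar v}{\bar u}=\varrho^{-1/2}\ip{\bar v}{\Jt^*\bar u}.
\]
So the first term has limit $\varrho^{-1/2}\Jt^*\bar u$. Since $\|P_V\zeta\|\to0$, the law of large numbers shows that the second term contributes an $\cN(0,\|\bar u\|^2)$ variable independent of the earlier limits. The variable $J\bar u$ has exactly this property. Products with $M^*$ are symmetric.
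\end{proof}

We apply the lemma to the hidden layers, with the matrices $M_0^\ell$ and the initial vectors $a_{c,0}$. This gives spaces $\Omega_1,\dots,\Omega_L$ and operators $\bar M^\ell_0=J_\ell+\Jt_\ell^*$. On these index sets, we call the uniformly bounded program vectors \emph{basic}.

\subsection{Arbitrary data}

Fix a sequence of $B$-bounded problems and of networks with $p\to\infty$ and $\|W_0\|\to0$. There are three data index sets: the training samples, the input coordinates, and the test space with its law $Q$.

For GD, the increment $W_t-W_0$ and the iterates $u_t$ act only through $AA^*$ and $A'A^*$. In this case we replace $(A,A',A^*)$ by $(AA^*,A'A^*,\Pi)$, where $\Pi v=v-\ip\one v\one$, and the input coordinates by a copy of the training samples. The contribution of $W_0$ to $h^1$ is kept as it is. Since $A^*\Pi=A^*$, no preactivation or output changes. Up to the end of Appendix~\ref{app:main}, we never use that $A^*$ is the adjoint of $A$. We do use that $A^*\one=0$.

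A \emph{data operator} $S$ is one of $A$, $A'$, $A^*$ or an identity. The \emph{basic} vectors on the data index sets form the smallest family that contains $\one$, the label indicators and $y_\star$, and is closed under products and under $w\mapsto[Sw]_j$ for $j\in\mathbb N$. This family is countable, and each member is bounded uniformly along the sequence.

The vectors $Sw$, with $w$ basic, have bounded second moments. By a diagonal argument we pass to a subsequence along which, on each index set, all their finite joint laws converge weakly. The limit laws define three probability spaces, with coordinates $\overline{Sw}$. Products and clipping commute with the limit, so by the Stone--Weierstrass theorem the variables $\bar w$ span dense subspaces of the separable $L^2$ spaces. By Fatou's lemma and the boundedness of basic vectors,
\[
\Big\|\sum_ic_i\overline{Sw_i}\Big\|\le\liminf\Big\|S\sum_ic_iw_i\Big\|\le\max(1,B^2)\Big\|\sum_ic_i\bar w_i\Big\| .
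\]
Hence $\bar w\mapsto\overline{Sw}$ extends to a bounded linear operator $\bar S$. We have $\bar A^*\one=0$, and $\bar\Pi$ is the centering projection.

\subsection{Convergence of the training dynamics}

An \emph{array} is a function on a product of two index sets. Vectors count as arrays that are constant in one index. A random array $Z$ \emph{converges} to $\bar Z\in L^2(\Omega\times\Omega')$ if, for each $\eps>0$, there is a finite sum $\sum_ic_i\,w_i\otimes w_i'$ of outer products of basic vectors such that
\[
\Big\|\bar Z-\sum_ic_i\,\bar w_i\otimes\bar w_i'\Big\|\le\eps
\qquad\text{and}\qquad
\mathbb P\Big(\Big\|Z-\sum_ic_i\,w_i\otimes w_i'\Big\|>\eps\Big)\to0 .
\]
Inner products of basic vectors converge, so in this case $\|Z\|\to\|\bar Z\|$ in probability.

\begin{lemma}
\label{lem:rules}
The following operations preserve convergence and commute with the limit:
\begin{enumerate}
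\item[(a)] linear combinations, outer products of vectors, and normalized matrix products;
\item[(b)] applying $M_0^\ell$ or its transpose to a neuron index;
\item[(c)] $(Z_1,\dots,Z_k)\mapsto\chi(S_1Z_1,\dots,S_kZ_k)$, for data operators $S_i$ and $\chi$ bounded and Lipschitz;
\item[(d)] the entrywise product of two arrays, one of which is uniformly bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
The operations in (a)--(c) are Lipschitz on bounded sets, with constants that are bounded with probability tending to one. It therefore suffices to treat finite sums of outer products of basic vectors.

Part (a) then follows from the convergence of inner products. For (b), Lemma~\ref{lem:gauss} gives $\|u-[u]_j\|\to\|\bar u-[\bar u]_j\|$ for any program vector $u$, and $[u]_j$ is basic. So every program vector converges.

In (c), the result is a bounded continuous function of two finite families of vectors, one on each index set, with bounded second moments. By Chebyshev's inequality, clipping these vectors at level $j$ changes the result by $O(1/j)$ in norm, both along the sequence and in the limit. On the resulting cube the function is a uniform limit of polynomials. A polynomial in the clipped vectors is a finite sum of outer products of basic vectors.

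For (d), let $Z$ be the factor that is not assumed bounded. By (a) and (c), $\|Z-[Z]_j\|\to\|\bar Z-[\bar Z]_j\|$, which is small for large $j$. The product of two bounded arrays is covered by (c).
\end{proof}

Write $M_t^\ell=M_0^\ell+\Lambda_t^\ell/p$, so that the array $\Lambda_t^\ell$ acts by a normalized matrix product. The contribution of $W_0$ to $h^1$ converges to zero. The array $h^1$ is used only inside the bounded Lipschitz functions $\sigma$ and $\sigma'$. For Adam, $A^*\delta^1$ is used only inside $\psi_t$, and for GD the operator $\Pi$ is covered by (a). Thus \eqref{eq:forward}--\eqref{eq:fom} are finite compositions of the operations (a)--(d), and we obtain the following.

\begin{proposition}
\label{prop:limit}
Along the subsequence, the test features $\varphi_T^L$ converge, and so does the output of any fixed first-order method. Their limits are given by \eqref{eq:forward}--\eqref{eq:fom} with the limit operators and $W_0=0$.
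\end{proposition}

In the next two appendices we work in the limit and drop the bars.

\section{The Span of First-Order Methods}
\label{app:fom}

For a linear subspace $E$ of $L^2$, define $\cl(E)$ as follows. For GD it is the closure of $E$. For Adam it is the closure of the linear space of variables $D(e_1,\dots,e_k)$, with $e_i\in E$ and $D$ odd, bounded and Lipschitz. In both cases $\cl$ is monotone, and clipping and composition give $E\subset\cl(E)=\cl(\cl(E))$. Starting from $\cU_0=\{0\}$, define
\begin{equation}
\label{eq:spaces}
\cR_t=\gen(A\cU_t),\qquad \cR_t'=\gen(A'\cU_t),\qquad \cG_t=L^2\big(\gen(y)\vee\cR_t\big),\qquad \cU_{t+1}=\cl(A^*\cG_t).
\end{equation}
By induction these objects increase with $t$. Let $\psi_t^\circ(s)=\psi_t(0,\dots,0,s)$. The next lemma holds for any bounded operators $A,A',A^*$.

\begin{lemma}
\label{lem:reach}
\begin{enumerate}
\item[(a)] The outputs of $T$-step methods of all complexities form a dense subspace of $L^2(\cR_T')$.
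\item[(b)] The variables $\psi_t^\circ(A^*g)$, $g\in\cG_t$, span a dense subspace of $\cU_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Finitely many methods can be run in parallel as one method of larger complexity. Suppose that the columns of $u_1,\dots,u_t$, over all methods, lie in $\cU_t$ and are dense in it. Their images under $A$ then generate $\cR_t$. Bounded Lipschitz functions of $y$ and finitely many of these images are dense in $\cG_t$, and they are the possible columns of $v_t$. By continuity, the possible columns of $u_{t+1}$ are dense in $\cU_{t+1}$. At time $T$ we apply the same argument to $A'$ and $H$.

(b) For GD this is the definition. For Adam, $\psi_t^\circ(s)=cs/(c'+|s|)$ with $c,c'>0$. Let $e$ be orthogonal to all the variables $\psi_t^\circ(A^*g)$, and fix $u\in A^*\cG_t$. Rescaling $u$ gives $\E[eu/(\beta+|u|)]=0$ for all $\beta>0$. The finite signed measure $m(ds)=\E[eu\,;|u|\in ds]$ on $[0,\infty)$ thus has zero Stieltjes transform, so $m=0$. In particular
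\[
\E[e\sin u]=\int\frac{\sin s}s\,m(ds)=0 .
\]
This holds on the whole linear space $A^*\cG_t$. For $u_1,\dots,u_k$ in that space, the signed measure $\E[e\,;(u_1,\dots,u_k)\in\cdot\,]$ therefore has a real Fourier transform. It is symmetric, and it annihilates bounded odd functions. Hence $e\perp\cU_{t+1}$.
\end{proof}

\section{The Span of the Learned Features}
\label{app:net}

\begin{proposition}
\label{prop:span}
In the limiting network, the test functions $\ip a{\varphi_T^L}$, $a\in L^2(\Omega_L)$, form a dense subspace of $L^2(\cR_T')$.
\end{proposition}

At times $t<T$ the network is evaluated on the training space. At time $T$ it is evaluated on the test space only, and in this appendix we then write $A$ and $\cR_T$ for $A'$ and $\cR_T'$. We view an array on (samples)$\,\times\,\Omega_\ell$ as a random element of $L^2(\text{samples})$ defined on $\Omega_\ell$. The symbols $\E$ and $\ip gZ$ denote averages over the sample, so $\ip gZ$ is a variable on $\Omega_\ell$.

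\subsection{Measurability}

Almost surely on the neuron spaces,
\begin{equation}
\label{eq:inside}
W_t\in\cU_t,\qquad h_t^\ell,\ \varphi_t^\ell\in L^2(\cR_t),\qquad \delta_t^\ell\in\cG_t .
\end{equation}
Indeed, $W_t\in\cU_t$ makes $h_t^1$ an $\cR_t$-measurable function of the sample. The rest of the forward pass acts on each sample separately, so all $h_t^\ell$ and $\pi_c$ are $\cR_t$-measurable. The backward pass uses $y$ in addition. Finally \eqref{eq:update} gives $W_{t+1}\in\cU_{t+1}$.

We next track the dependence on the neuron. Let $\cA_t^\ell\subset L^2(\Omega_\ell)$ be the closed span of the variables $\ip g{\varphi_\tau^\ell}$ with $\tau\le t$. Let $\cB_t^\ell$ be that of the variables $\ip g{\delta_\tau^\ell}$ with $\tau\le t$. Both are $\{0\}$ for $t=-1$. On $\Omega_\ell$ define
\[
\cN_{t-}^\ell=\gen\big(J_\ell\cA_t^{\ell-1},\ \Jt_{\ell+1}\cB_{t-1}^{\ell+1}\big),\qquad
\cN_t^\ell=\gen\big(J_\ell\cA_t^{\ell-1},\ \Jt_{\ell+1}\cB_t^{\ell+1}\big).
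\]
For $\ell=1$ the first family is omitted. For $\ell=L$ the second family is replaced by the initial readouts $(a_{c,0})_c$. Thus $\cN_{t-1}^\ell\subset\cN_{t-}^\ell\subset\cN_t^\ell$, and $\cN^1_{t-}=\cN^1_{t-1}$.

\begin{lemma}
\label{lem:adapted}
\begin{enumerate}
\item[(a)] The parameters $W_t$, $b_t^\ell$, $a_{c,t}$ and $\Lambda_t^\ell$ are $\cN_{t-1}$-measurable in each neuron variable.
\item[(b)] For $\ell\ge2$, the array $h_t^\ell-J_\ell\varphi_t^{\ell-1}$ is $\cN_{t-1}^\ell$-measurable. For all $\ell$, $h_t^\ell$ is $\cN_{t-}^\ell$-measurable.
\item[(c)] For $\ell<L$, the array $(M_t^{\ell+1})^*\delta_t^{\ell+1}-\Jt_{\ell+1}\delta_t^{\ell+1}$ is $\cN_{t-}^\ell$-measurable. For all $\ell$, $\delta_t^\ell$ is $\cN_t^\ell$-measurable.
\end{enumerate}
In particular $\cA_t^\ell\subset L^2(\cN_{t-}^\ell)$ and $\cB_t^\ell\subset L^2(\cN_t^\ell)$.
\end{lemma}

\begin{proof}
We use induction in the order of computation. Part (a) follows from (b) and (c) at earlier times, since the updates act entrywise on the gradients.

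In (b), the terms other than $J_\ell\varphi_t^{\ell-1}$ are the bias, the term in $\Lambda_t^\ell$, and $\Jt_\ell^*\varphi_t^{\ell-1}$. The first two are covered by (a). Since $\varphi_t^{\ell-1}$ is $\cN_{t-}^{\ell-1}$-measurable, \eqref{eq:adjoint} places the third in $\cB_{t-1}^\ell\subset L^2(\cN_{t-1}^\ell)$ for almost every sample.

In (c), the term in $\Lambda_t^{\ell+1}$ is covered by (a). Since $\delta_t^{\ell+1}$ is $\cN_t^{\ell+1}$-measurable, \eqref{eq:adjoint} places $J_{\ell+1}^*\delta_t^{\ell+1}$ in $\cA_t^\ell\subset L^2(\cN_{t-}^\ell)$.
\end{proof}

\subsection{Innovations}

For an array $Z$ and a closed subspace $E\subset L^2(\Omega_\ell)$, define the \emph{innovation space}
\[
\inn(Z\mid E)=\{g:\ip gZ\in E\}^\perp .
\]
It shrinks as $E$ grows, and it lies in every closed subspace that contains $Z$ almost surely. For a $\sigma$-field $\cN$ we write $\inn(Z\mid\cN)=\inn(Z\mid L^2(\cN))$. We use two facts.

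\medskip\noindent\textbf{(I1)} Let $J$ be a Gaussian isometry. Then $JZ=JP_EZ+\Xi$, where $\Xi=JP_E^\perp Z$ is a centered Gaussian element, independent of $JE$, with support $\inn(Z\mid E)$. Indeed, the variance of $\ip g\Xi$ is the squared distance from $\ip gZ$ to $E$. The support of a centered Gaussian measure on a separable Hilbert space is the orthogonal complement of the kernel of its covariance.

\medskip\noindent\textbf{(I2)} Let $Z=\Phi(Y,Y')$, where $\Phi$ is continuous, $Y$ is $\cN$-measurable, and the conditional law of $Y'$ given $\cN$ almost surely has support $\cC$. Then almost surely
\[
\Phi(Y,\xi)-\Phi(Y,\xi')\in\inn(Z\mid\cN)\qquad\text{for all }\xi,\xi'\in\cC .
\]
Indeed, if $\ip gZ$ is $\cN$-measurable, the continuous function $\ip g{\Phi(Y,\cdot)}$ is conditionally almost surely constant, and hence constant on $\cC$. It suffices to apply this to a countable dense set of such $g$.

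\medskip
Call a subspace $\cC\subset L^2(\cR_t)$ \emph{rich} if it contains the constants and generates $\cR_t$. The next lemma adapts the Fourier proof of universal approximation \cite{hornik}.

\begin{lemma}
\label{lem:fourier}
Let $\cC$ be rich, $P\in L^2(\cR_t)$, $g\in L^2$ and $\chi\in\{\sigma,\sigma'\}$. If $\E[g\chi(P+\xi)]$ does not depend on $\xi\in\cC$, then $\E[g\mid\cR_t]=0$.
\end{lemma}

\begin{proof}
The function $\sigma'$ is integrable and Lipschitz, so it is bounded and vanishes at infinity. Replace $\xi$ by $\xi+b$ with $b\in\R$. If $\chi=\sigma$, differentiate in $b$. If $\chi=\sigma'$, let $b\to\infty$ to see that the common value is zero. In both cases
\[
\E[g\,\sigma'(P+\xi+b)]=0\qquad\text{for all }b\in\R,\ \xi\in\cC .
\]
Since $\int\sigma'>0$, the Fourier transform of $\sigma'$ is non-zero at some $k\ne0$. Transforming in $b$ gives $\E[ge^{ikP}e^{ik\xi}]=0$ for all $\xi\in\cC$. The space $\cC$ is linear and generates $\cR_t$, so uniqueness of Fourier transforms gives $\E[ge^{ikP}\mid\cR_t]=0$. The factor $e^{ikP}$ is $\cR_t$-measurable and non-zero.
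\end{proof}

\subsection{Proof of Proposition~\ref{prop:span}}

We prove the following statement by induction on $t<T$:
\begin{equation}
\label{eq:support}
\text{given $\cN_{t-1}^1$, the conditional law of $\delta_t^1$ almost surely has support $\cG_t$.}
\end{equation}
Fix $t\le T$ and assume \eqref{eq:support} at all earlier times. Steps 1 and 2 concern $t\ge1$. Steps 3 and 4 concern $t<T$.

\paragraph{Step 1: the first layer.}
By \eqref{eq:update}, $h_t^1=\Psi(\delta_0^1,\dots,\delta_{t-1}^1)$ for a deterministic Lipschitz map $\Psi$, and
\[
\Psi(0,\dots,0,g)=\eta_{t-1}^{b^1}\,\psi_{t-1}^\circ(\E g)+\eta_{t-1}^W\,A\,\psi_{t-1}^\circ(A^*g).
\]
Apply (I2) with $Y=(\delta_0^1,\dots,\delta_{t-2}^1)$, $Y'=\delta_{t-1}^1$ and $\cN=\cN_{t-2}^1$. By \eqref{eq:support} and successive conditioning, $0$ lies in the support of $Y$. Innovation spaces are closed, so the conclusion of (I2) also holds at $Y=0$:
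\[
\sigma\big(\Psi(0,\dots,0,g)\big)-\sigma(0)\in\inn(\varphi_t^1\mid\cN_{t-2}^1)\qquad\text{for all }g\in\cG_{t-1}.
\]
For $g=\one$ this element is a non-zero constant, because $A^*\one=0$. Since $\sigma$ is injective, these elements generate the same $\sigma$-field as the variables $A\psi_{t-1}^\circ(A^*g)$. By Lemma~\ref{lem:reach}(b), that $\sigma$-field is $\cR_t$. As $\cA_{t-1}^1\subset L^2(\cN_{t-2}^1)$, the space $\inn(\varphi_t^1\mid\cA_{t-1}^1)$ is rich.

\paragraph{Step 2: the forward pass.}
Let $2\le\ell\le L$, and suppose that $\cC=\inn(\varphi_t^{\ell-1}\mid\cA_{t-1}^{\ell-1})$ is rich. By Lemma~\ref{lem:adapted}(b) and (I1),
\begin{equation}
\label{eq:split}
h_t^\ell=P+\Xi,
\end{equation}
where $P$ is $\cN_{t-1}^\ell$-measurable and $\Xi$ is independent of $\cN_{t-1}^\ell$, with support $\cC$. By \eqref{eq:inside}, $P\in L^2(\cR_t)$ almost surely. If $\ip g{\varphi_t^\ell}$ is $\cN_{t-1}^\ell$-measurable, then (I2) and Lemma~\ref{lem:fourier} give $\E[g\mid\cR_t]=0$. Since $\cA_{t-1}^\ell\subset L^2(\cN_{t-1}^\ell)$, it follows that
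\[
\inn(\varphi_t^\ell\mid\cA_{t-1}^\ell)=L^2(\cR_t).
\]
This space is rich, so the argument continues up to $\ell=L$.

At $t=T$ and $\ell=L$, we have shown in particular that $\ip g{\varphi_T^L}=0$ implies $g\perp L^2(\cR_T')$. Together with \eqref{eq:inside}, this is the proposition. It remains to prove \eqref{eq:support} at time $t<T$.

\paragraph{Step 3: the top of the backward pass.}
We claim that $\inn(\delta_t^L\mid\cB_{t-1}^L)=\cG_t$. By \eqref{eq:inside}, it suffices to show that any $g\in\cG_t$ with $\ip g{\delta_t^L}\in\cB_{t-1}^L$ is zero. For such a $g$, almost surely on $\Omega_L$,
\begin{equation}
\label{eq:classes}
\sum_{c=0}^Ca_{c,t}\,\E[gr_c\mid\cR_t]=0 .
\end{equation}
For $t\ge1$, the variables $\ip g{\delta_t^L}$ and $a_{c,t}$ are $\cN_{t-1}^L$-measurable. Then \eqref{eq:classes} follows from \eqref{eq:split}, (I2) and Lemma~\ref{lem:fourier}, applied to $\chi=\sigma'$ and the function $g\sum_ca_{c,t}r_c$. For $t=0$, the $\sigma$-field $\cR_0$ is trivial and $\cB_{-1}^L=\{0\}$. Then \eqref{eq:classes} follows by dividing $\ip g{\delta_0^L}=0$ by $\sigma'(h_0^L)$, which is positive and does not depend on the sample.

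The initial readouts are independent Gaussians, and the increments $a_{c,t}-a_{c,0}$ are bounded. So the variables $a_{c,t}$ are linearly independent, and $\E[gr_c\mid\cR_t]=0$ for every $c$. For the unused class, $r_0=-\pi_0$ is non-zero and $\cR_t$-measurable, which gives $\E[g\mid\cR_t]=0$. The other classes then give $\E[g\one\{y=c\}\mid\cR_t]=0$ for $1\le c\le C$. Hence $g\perp\cG_t$, and $g=0$.

\paragraph{Step 4: the backward pass.}
Let $\ell<L$, and suppose that $\inn(\delta_t^{\ell+1}\mid\cB_{t-1}^{\ell+1})=\cG_t$. By Lemma~\ref{lem:adapted}(c) and (I1),
\[
\delta_t^\ell=\sigma'(h_t^\ell)\,(P+\Xi).
\]
Here $h_t^\ell$ and $P\in\cG_t$ are $\cN_{t-}^\ell$-measurable, and $\Xi$ is independent of $\cN_{t-}^\ell$, with support $\cG_t$. Multiplication by the bounded positive function $\sigma'(h_t^\ell)$ is a continuous map of $\cG_t$ into itself with dense range. So, given $\cN_{t-}^\ell$, the law of $\delta_t^\ell$ has support $\cG_t$. By (I2) and the inclusion $\cB_{t-1}^\ell\subset L^2(\cN_{t-}^\ell)$, we get $\inn(\delta_t^\ell\mid\cB_{t-1}^\ell)=\cG_t$. Descending to $\ell=1$ proves \eqref{eq:support}. \qed

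\section{Proofs of Theorems~\ref{thm:equiv} and~\ref{thm:risk}}
\label{app:main}

\begin{lemma}
\label{lem:net}
For all $K$ and $\eps>0$ there is a finite subset of $\FO_{T,K}$ with the following property. For each method in $\FO_{T,K}$, some member of the subset has an output within $\eps$ of its output in $L^2(Q)$, on every $B$-bounded problem.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, finitely many methods approximate the non-linearities of all the others within $1/j$ on cubes of radius $j$. The arguments of these non-linearities have uniformly bounded second moments, so they leave the cubes on a set of measure $O(j^{-2})$. Each operation in \eqref{eq:fom} therefore adds an error $O(1/j)$ and multiplies earlier errors by a constant.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:equiv}(i).}
By Lemma~\ref{lem:net} and a union bound, it suffices to treat one fixed method. Suppose that $R=N=m$ fails for every integer $m$. We obtain a sequence of problems, with $p\ge m$ and $\|W_0\|\le1/m$, on which with probability greater than $\eps$ no readout of norm at most $m$ satisfies \eqref{eq:close}. Pass to the limit of Appendix~\ref{app:limit}.

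By Lemma~\ref{lem:reach}(a), the limiting output lies in $L^2(\cR_T')$. Let $\Phi a=\ip a{\bar\varphi_T^L}$. By Proposition~\ref{prop:span} the range of $\Phi$ is dense in $L^2(\cR_T')$, and hence so is the range of $\Phi\Phi^*$. There is therefore a finite linear combination $g$ of basic test vectors such that $\Phi\Phi^*\bar g$ is within $\eps/2$ of the limiting output.

Along the sequence take $a=\E_Q[g\varphi_T^L]$, whose norm is bounded by a constant. By Proposition~\ref{prop:limit} and Lemma~\ref{lem:rules}(a), it satisfies \eqref{eq:close} with probability tending to one. This is a contradiction. \qed

\paragraph{Proof of Theorem~\ref{thm:equiv}(ii).}
Suppose that $K=N=m$ fails for every $m$, and again pass to the limit. The array $\bar\varphi_T^L$ is $\cR_T'$-measurable in the sample. By Lemma~\ref{lem:reach}(a) and Gram--Schmidt, $L^2(\cR_T')$ has an orthonormal basis consisting of the limits of outputs $\hat y_1,\hat y_2,\dots$ of fixed methods. So for some finite $k$, with probability tending to one,
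\[
\Big\|\varphi_T^L-\sum_{j\le k}\hat y_j\otimes\E_Q[\hat y_j\varphi_T^L]\Big\|\le\eps/R .
\]
On this event, each $\ip a{\varphi_T^L}$ with $\|a\|\le R$ is within $\eps$ of a combination of $\hat y_1,\dots,\hat y_k$ with uniformly bounded coefficients. Such a combination is the output of a method whose complexity does not depend on $m$. This is a contradiction. \qed

\paragraph{Proof of Theorem~\ref{thm:risk}.}
Let $\eps\le1$, take $R$ from Theorem~\ref{thm:equiv}(i), and set $\lambda_0=\eps/R^2$. Fix $\lambda\le\lambda_0$. Comparison with $a=0$ gives $\|\hat a_\lambda\|\le\lambda^{-1/2}$, and also $R\le\lambda^{-1/2}$.

The empirical risk is a quadratic function of $a$. Its coefficients are averages of $y_\star^2$, $y_\star\varphi_T^L$ and $\varphi_T^L\otimes\varphi_T^L$. Given the network, these are bounded i.i.d.\ variables with values in Hilbert spaces. On the ball of radius $\lambda^{-1/2}$, the largest deviation between empirical and true risk therefore has expectation at most $(1+\|\sigma\|_\infty\lambda^{-1/2})^2/\sqrt{n_1}$. For $N$ large it is at most $\eps$ with probability at least $1-\eps$.

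The zero predictor gives $\Opt_{T,K}\le1$. Choose a method of risk at most $\min(1,\Opt_{T,K}+\eps)$. Theorem~\ref{thm:equiv}(i) gives a readout of norm at most $R$ and risk at most $\Opt_{T,K}+4\eps$. Comparing its ridge objective with that of $\hat a_\lambda$ yields $\epsilon_g\le\Opt_{T,K}+7\eps$.

Theorem~\ref{thm:equiv}(ii), with radius $\lambda^{-1/2}$, gives $K'$ such that $\Opt_{T,K'}^{1/2}\le\epsilon_g^{1/2}+\eps$. Hence $\epsilon_g\ge\Opt_{T,K'}-2\eps$. All of this holds with probability at least $1-3\eps$, and rescaling $\eps$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:se}}
\label{app:se}

\subsection{Reduction to an overlap}

With probability tending to one, the problem is $B$-bounded with $B=2+\alpha^{-1/2}$. We apply Theorem~\ref{thm:risk} conditionally on $\theta$ and the training data. It then suffices to show that $\Opt_{T,K}$ converges in probability for each $K$, and that the limits decrease to $\cE(q_T)$ as $K\to\infty$.

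Apply Lemma~\ref{lem:gauss} to the matrix $\tilde A$ with rows $\tilde x_\mu/\sqrt d$ and to the initial vectors $\theta$ and $(\omega_\mu)$. Its limit is $\tilde A=J+\alpha^{-1/2}\Jt^*$, and $z=\tilde A\theta=J\theta$. Given $\theta$ and the training data, finitely many test projections $\tilde x^\top u/\sqrt d$ are jointly Gaussian, with the Gram matrix of the vectors $u$ as covariance. Their limit law is that of the variables $Ju$.

Given $\theta$, the pairs $(z,\omega)$ are i.i.d.\ with a law that converges in total variation to the standard Gaussian law. The label indicators and $\sigma_\star$ can therefore be replaced by bounded Lipschitz functions at an arbitrarily small cost in norm. It follows that the risk of each fixed method converges to its risk for the limit operators
\[
A=\Pi\tilde A,\qquad A^*=\tilde A^*\Pi,\qquad A'u=Ju-\E[\tilde Au].
\]

Define the spaces \eqref{eq:spaces} from these operators. Then $\cR_T'=\gen(J\cU_T)$. By Lemmas~\ref{lem:net} and~\ref{lem:reach}(a), $\Opt_{T,K}$ converges, and its limits decrease to
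\[
\E\big(\sigma_\star(J\theta)-\E[\sigma_\star(J\theta)\mid J\cU_T]\big)^2=\cE\big(\|\hat\theta_T\|^2\big),
\]
where $\hat\theta_t$ is the projection of $\theta$ on $\cU_t$. It remains to show that $\|\hat\theta_t\|^2=q_t$.

\subsection{The recursion}

Note that $q_t<1$ for all $t$, since $s(q)$ is finite for $q<1$ and $\mmse_\nu$ is positive. Let $\cG_t^\circ=\Pi\cG_t$, with $\cG_{-1}^\circ=\{0\}$. We show by induction that $\|\hat\theta_t\|^2=q_t$ and that there is a bounded linear functional $\gamma_{t-1}$ on $\cG_{t-1}^\circ$ with
\begin{equation}
\label{eq:channel}
\cU_t=\cl\big\{\alpha^{-1/2}\Jt g+\gamma_{t-1}(g)\,\theta:\ g\in\cG_{t-1}^\circ\big\}.
\end{equation}
This is clear for $t=0$. Assume it up to time $t$.

By \eqref{eq:channel} and \eqref{eq:adjoint}, $\Jt^*\cU_t\subset\cG_{t-1}^\circ$. So for $u\in\cU_t$, the difference $Au-Ju$ is measurable with respect to $\gen(y)\vee\cR_{t-1}$. Applying this at each time up to $t$ gives
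\[
\gen(y)\vee\cR_t=\gen(y,J\cU_t).
\]
Let $g\in\cG_t^\circ$. It is a function of $J\theta$, $J\cU_t$ and $\omega$, so \eqref{eq:adjoint} gives $J^*g\in\cU_t+\R\theta$. Since $\theta\notin\cU_t$, the coefficient of $\theta$ is unique. Pairing with $\theta-\hat\theta_t$ shows that it equals
\[
\gamma_t(g)=\frac{\E[g\zeta]}{\sqrt{1-q_t}},\qquad\text{where}\quad\zeta=\frac{J(\theta-\hat\theta_t)}{\sqrt{1-q_t}} .
\]
By uniqueness, $\gamma_t$ extends the functional $\gamma_{t-1}$ constructed at the previous step.

Set $Og=\alpha^{-1/2}\Jt g+\gamma_t(g)\theta$, so that $A^*g-Og\in\cU_t$. The space $\cU_t$ is contained in $\cl(A^*\cG_t^\circ)=\cU_{t+1}$ and, by \eqref{eq:channel}, in $\cl(O\cG_t^\circ)$. These two spaces are therefore equal, which is \eqref{eq:channel} at time $t+1$.

We have $z=J\hat\theta_t+\sqrt{1-q_t}\,\zeta$. The part of $J\cU_t$ orthogonal to $J\hat\theta_t$ is independent of $(J\hat\theta_t,\zeta,\omega)$. Hence
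\[
\alpha\|\gamma_t\|^2=\frac\alpha{1-q_t}\,\E\big[\E[\zeta\mid y,J\hat\theta_t]^2\big]=s(q_t)=:s .
\]
If $s=0$, then $\cU_{t+1}$ is independent of $\theta$, and $\|\hat\theta_{t+1}\|^2=0=q_{t+1}$. Otherwise, split $\cG_t^\circ$ into the kernel of $\gamma_t$ and its one-dimensional orthogonal complement. The space $O\cG_t^\circ$ is then spanned by one observation $Y=\sqrt s\,\theta+\cN(0,1)$ and by centered Gaussian variables independent of $(\theta,Y)$.

For GD, $\hat\theta_{t+1}$ is the linear regression of $\theta$ on $Y$, and its squared norm is $s/(1+s)$. For Adam, $\cU_{t+1}\subset L^2(\gen(O\cG_t^\circ))$, and the projection of $\theta$ on the larger space is $\E[\theta\mid Y]$. Since $\nu$ is symmetric, this is an odd function of the symmetric variable $Y$. It is thus an $L^2$ limit of odd bounded Lipschitz functions of $Y$, and it lies in $\cU_{t+1}$. So $\hat\theta_{t+1}=\E[\theta\mid Y]$, whose squared norm is $1-\mmse_\nu(s)$. In both cases $\|\hat\theta_{t+1}\|^2=q_{t+1}$. \qed

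\section{Proof of Proposition~\ref{prop:shallow}}
\label{app:shallow}

Take $d=8$, $n=9$ and $C=2$. For $j\le8$ let $x_j=je_j$, with label $2$. Let $x_9=-\sum_{j\le8}x_j$, with label $1$. Under $Q$ let $x\sim\cN(0,I_8)$. The numbers $k_\mu=x_\mu^\top x_9$ are distinct integers.

Choosing $v_0=\one\{y=1\}$ gives $(Au_1)_\mu=k_\mu/9$. These values are distinct, so the columns of $v_1$ can be arbitrary, and those of $u_2$ can include a basis of $\R^8$. Every bounded Lipschitz function of $x$ is thus the output of a linear two-step method.

Now consider the network. At time $0$, the signal $\delta^1$ of each neuron depends on the sample only through its label. Since the inputs sum to zero, row $i$ of $W_1$ equals $\sqrt d\,w_ix_9$ for a scalar $w_i$. Let $b_i$ and $a_{c,i}$ be the bias and readouts of neuron $i$ at time $1$, and let $r_{c,\mu}$ be the residuals at that time. Row $i$ of $W_2$ is
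\[
\sqrt d\,w_ix_9+\eta_1^W\frac{\sqrt d}9\sum_\mu\sigma'(b_i+k_\mu w_i)\Big(\sum_{c=0}^2r_{c,\mu}a_{c,i}\Big)x_\mu .
\]
Since $\sigma'(h)=4e^{2h}/(1+e^{2h})^2$, this row is a rational function of the six numbers
\[
(w_i,\ e^{2w_i},\ e^{2b_i},\ a_{0,i},\ a_{1,i},\ a_{2,i}).
\]
After clearing a positive denominator, every row is a scalar multiple of a value of one polynomial map $\Gamma:\R^6\to\R^8$. The degree of $\Gamma$ is at most an absolute constant.

The homogeneous polynomials $P$ of degree $D$ on $\R^8$ form a space whose dimension $m$ is of order $D^7$. The compositions $P\circ\Gamma$ lie in a space of dimension $O(D^6)$. So for an absolute constant $D$, some non-zero $P$ of degree $D$ vanishes on all rows of $W_2$.

Replace each monomial of $P$ by the corresponding product of monic Hermite polynomials. This gives a non-zero element $H_P$ of the space $\mathcal H_D\subset L^2(Q)$ spanned by the Hermite products of total degree $D$. Gaussian integration by parts gives
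\[
\E\big[H_P(x)\,\sigma(w^\top x+b)\big]=P(w)\,\E\big[\sigma^{(D)}(w^\top x+b)\big].
\]
Hence $H_P$ is orthogonal to every feature.

Fix an orthonormal basis of $\mathcal H_D$, which has $m$ elements. One of them has an inner product of absolute value at least $m^{-1/2}$ with $H_P/\|H_P\|$. It is therefore at distance at least $m^{-1/2}$ from the span of the features. Finally, set $\eps_0=m^{-1/2}/2$, and choose $K$ so large that each basis element is within $\eps_0$ of the output of a linear two-step method of complexity $K$. \qed

\end{document}
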